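# Quantile Residuals Are Minimax for Robust Partial Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust partial correlation (RPC) of Xia (2021) ranks a predictor by the dependence between its residual and that of the response, after both have been regressed on an exposure. Conditional independence does not force this dependence to vanish. We ask how large it can be, and which residuals keep it smallest. First, we prove a complete class theorem. Any method that forms residuals from $k$ continuous functionals of the conditional distribution is dominated by one that uses at most $k$ conditional quantiles, in the worst case of every continuous rank-based measure at once. The proof uses Gromov's topological overlap theorem. Second, we compute the worst case exactly. The RPC utility of conditionally independent variables can approach $1$ under the $L_2$ and Huber losses. Under the $L_1$ loss its supremum is $3/2-2\log 2$, and no single regression curve does better. For Kendall's $\tau$, the minimax value with $k$ curves per variable is $(k+1)^{-2}$. Third, we show that of the order of $r^{-1/2}$ curves per variable are necessary and sufficient for RPC screening to rank conditional correlations of size $r$ above all conditionally independent predictors.

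## 1 Introduction

Sure independence screening (Fan and Lv (2008)) reduces an ultrahigh dimensional problem by scoring the predictors one at a time. When an exposure $Z$ affects both the response $Y$ and a predictor $X$, its effect should be removed before the score is computed. Ma, Li and Tsai (2017) and Xia and Li (2021) do so with parametric regressions. Xia (2021) subtracts nonparametric regression curves, fitted under the $L_2$ or the $L_1$ loss, and scores the residuals by a mean squared correlation of indicators, denoted by $u^{RPC}$. That paper leaves the study of other losses, such as Huber's, to future work.

On one hand, a single curve cannot remove the whole effect of $Z$. Section 2.2 of Xia (2021) states that the RPC vanishes under conditional independence, and the selection consistency results there assume $u^{RPC}=0$ for every inactive predictor. The statement already fails under a common heteroscedasticity (Example 1 below). Failures of this kind are well known for other statistics. Korn (1984) found the ranges of several classical partial correlations under conditional independence in normal and lognormal models. Justus and Vieira (2026) give an example in which the linear partial correlation approaches one, and Günther et al. (2022) study heteroscedastic residuals. Thams and Lundborg (2026) bound the residual correlation that is caused by compressing $Z$ itself.

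On the other hand, the entire conditional distribution does remove the effect. The residual $F_{X|Z}(X|Z)$ is independent of $Z$ (Bergsma (2004), Patra, Sen and Székely (2016)), and Petersen and Hansen (2021) estimate it by interpolating a grid of quantile regressions. In screening, however, each additional curve has to be fitted for every predictor. This leads to our question.

*If only $k$ regression curves are used, how large can $u^{RPC}$ be under conditional independence, and which curves make this worst case smallest?*

To our knowledge, neither part has been answered, even for $k=1$. Our contributions are as follows.

- (i) We compare all monotone adjustments based on $k$ continuous functionals, without assuming linearity, smoothness or equivariance. Conditional quantiles form a complete class among them (Theorem 3.1).
- (ii) We find the exact worst case for every choice of quantile levels, and hence the minimax value. The quantiles of the $\mathrm{Beta}(2/3,2/3)$ distribution are asymptotically optimal levels for the RPC. Equally spaced levels are exactly optimal for Kendall's and Spearman's coefficients (Theorems 3.2 and 3.3).
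- (iii) We show that a loss that is differentiable at zero is, in the worst case, no better than making no adjustment. The median is the only minimax equivariant location functional (Theorem 3.4).
- (iv) We determine, up to an absolute constant, the weakest conditional correlation that screening with a given number of curves can always separate from confounding (Theorem 3.5).

The lower bound in (i) combines theorems of Gromov (2010) and Erdős (1964). This combination is due to Bárány, Meshulam, Nevo and Tancer (2018), who used it in discrete geometry. We apply it to mixtures of distributions, with an additional step that controls the mixing weights.

Section 2 defines the adjustments, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Robust Partial Correlation with a General Adjustment

Write $\nu(u)=u(1-u)$. For a bivariate cumulative distribution function (CDF) $F$ with margins $F_1,F_2$, let

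$$\rho_F(x,y)=\frac{F(x,y)-F_1(x)F_2(y)}{\sqrt{\nu(F_1(x))\,\nu(F_2(y))}},\qquad R(F)=\int\rho_F^2\,dF, \tag{1}$$

where $0/0=0$. Since $\rho_F$ is a correlation of two indicators, $0\le R(F)\le1$. If the margins are continuous, then $R(F)=R(C)$ for the copula $C$ of $F$.

An *adjustment of order* $k\ge0$ is a triple $\mathcal A=(\mathcal P,T,h)$ that satisfies the following conditions.

(C1) $\mathcal P$ is a class of laws on $\mathbb R$ with continuous, strictly increasing CDFs. It contains all finite normal mixtures.

(C2) $T$ maps $\mathcal P$ to $\mathbb R^k$. For any normal laws $P_1,\dots,P_M$, the map $\lambda\mapsto T(\sum_i\lambda_iP_i)$ is continuous on the closed probability simplex.

(C3) For each $\theta\in T(\mathcal P)$, the map $x\mapsto h(x,\theta)$ is strictly increasing.

The coordinates of $z\mapsto T(P_{X|Z=z})$ are the *regression curves*, and the *residual* is

$$\varepsilon_{X|Z}=h\{X,T(P_{X|Z})\}.$$

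Measurability of the residual is assumed throughout. The exposure may take values in any measurable space.

We apply an adjustment $\mathcal A$ of order $k$ to the predictor and an adjustment $\mathcal A'$ of order $k'$ to the response. The utility $u^{RPC}$ is the value of $R$ at the joint CDF of $(\varepsilon_{X|Z},\varepsilon_{Y|Z})$. The utility of Xia (2021) is the case $\mathcal A=\mathcal A'=\mathcal A_\ell$, where $h(x,\theta)=x-\theta$ and $T(P)$ minimizes $t\mapsto\int\{\ell(x-t)-\ell(x)\}\,dP(x)$. Location-scale standardizations are adjustments of order two.

A *null model* is a law of $(X,Y,Z)$ under which $X$ and $Y$ are conditionally independent given $Z$, with conditional laws in the domains of $\mathcal A$ and $\mathcal A'$. Let $\mathcal S(\mathcal A,\mathcal A')$ be the uniform closure of the set of residual copulas of null models. The functional $R$ is continuous on copulas (Lemma A.5), so the worst spurious utility is

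$$\mathcal W(\mathcal A,\mathcal A')=\sup_{\text{null models}}u^{RPC}=\max_{C\in\mathcal S(\mathcal A,\mathcal A')}R(C). \tag{2}$$

We denote by $\mathcal W_{k,k'}$ the infimum of (2) over all adjustments of orders $k$ and $k'$.

A null model is *simple* if $Z$ is uniform on $(0,1)$, the conditional laws are finite normal mixtures that are piecewise constant in $z$, and all regression curves are constant.

### 2.2 Quantile Adjustments and Block Copulas

Let $\Delta_k$ be the set of probability vectors $w=(w_0,\dots,w_k)$, and put $q_a=\sum_{c<a}w_c$. The *levels* of $w$ are the distinct values of $q_a$ in $(0,1)$, of which there are at most $k$.

The *quantile adjustment* $\mathcal Q_w$ takes $T(P)$ to be the quantiles of $P$ at these levels, padded with zeros if necessary. Its function $h(\cdot,\theta)$ sends the successive quantiles to $0,1,2,\dots$, is linear between them, and has slope one outside them. If there are no levels, $h$ is the identity. The domain consists of all laws with continuous, strictly increasing CDFs. In particular, $\mathcal Q_{(1/2,1/2)}$ gives the $L_1$ residual.

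Let $w\in\Delta_k$ and $w'\in\Delta_{k'}$. Take $U(0,1)$ variables $S_0,\dots,S_k,S_0',\dots,S'_{k'}$ with an arbitrary joint law. Take labels $A\sim w$ and $A'\sim w'$, independent of each other and of $(S,S')$, and set

$$U=q_A+w_AS_A,\qquad V=q'_{A'}+w'_{A'}S'_{A'}. \tag{3}$$

The CDFs of such pairs $(U,V)$ form a set of copulas, denoted by $\mathcal K(w,w')$. It is closed, because the set of possible laws of $(S,S')$ is weakly compact.

Finally, put $d_a=\min(q_a,1-q_{a+1})$ and

$$G_w(s)=s(1-s)\sum_{a:\,w_a>0}\frac{w_a^3}{\nu(d_a+w_as)},\qquad 0<s<1. \tag{4}$$

## 3 Theoretical Results

### 3.1 Quantile Adjustments Form a Complete Class

**Theorem 3.1.** *(Complete Class Property)*

*(i) For all $w$ and $w'$, we have $\mathcal S(\mathcal Q_w,\mathcal Q_{w'})=\mathcal K(w,w')$.*

*(ii) To every adjustment $\mathcal A$ of order $k$ one can assign a vector $w(\mathcal A)\in\Delta_k$ in such a way that, for all pairs of adjustments,*

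$$\mathcal S(\mathcal Q_{w(\mathcal A)},\mathcal Q_{w(\mathcal A')})\subset\mathcal S(\mathcal A,\mathcal A').$$

*The inclusion remains true if only simple null models are used on the right.*

*Remark 1.* The vector $w(\mathcal A)$ does not depend on the dependence measure. Replacing $\mathcal A$ by $\mathcal Q_{w(\mathcal A)}$, and likewise $\mathcal A'$, cannot increase the worst case of any continuous functional of the copula. Simple models have constant curves and normal tails, so the obstruction comes from neither estimation error nor heavy tails.

*Remark 2.* Some condition like (C2) is necessary. A discontinuous $T$ can encode the whole of $P$ in one real number, and $h$ can then be the CDF of $P$. The resulting residual is independent of $Z$.

### 3.2 Exact Worst-Case and Minimax Values

Let $\beta=\int_0^1\nu(u)^{-1/3}du=\Gamma(2/3)^2/\Gamma(4/3)\approx2.053$. The *Beta levels* of order $k$ are defined by $\int_0^{q_a}\nu(u)^{-1/3}du=a\beta/(k+1)$. Write $K=(k+1)(k'+1)$.

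**Theorem 3.2.** *(Minimax Property for the RPC)*

*(i) For all $w$ and $w'$,*

$$\mathcal W(\mathcal Q_w,\mathcal Q_{w'})=\int_0^1G_w(s)G_{w'}(s)\,ds. \tag{5}$$

*The minimax value $\mathcal W_{k,k'}$ is the minimum of (5) over $\Delta_k\times\Delta_{k'}$.*

*(ii) $\mathcal W_{1,1}=3/2-2\log2\approx0.114$, and the $L_1$ residuals attain this value.*

*(iii) For all $k,k'\ge0$,*

$$\frac{8}{15K^2}\le\mathcal W_{k,k'}\le\frac{\beta^6}{K^2},\qquad\text{and}\qquad\lim_{k,k'\to\infty}K^2\,\mathcal W_{k,k'}=\frac{\beta^6}{30}\approx2.50.$$

*The Beta levels satisfy the upper bound and attain the limit.*

**Theorem 3.3.** *(Minimax Property for Rank Correlations) Let $\tau$ denote either Kendall's or Spearman's coefficient. Then, over adjustments of orders $k$ and $k'$,*

$$\min_{\mathcal A,\mathcal A'}\ \max_{C\in\mathcal S(\mathcal A,\mathcal A')}|\tau(C)|=\frac1{(k+1)(k'+1)}.$$

*The minimum is attained by quantile adjustments with equally spaced levels.*

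### 3.3 The Choice of Loss Function

Let $\ell$ be even, convex, nonconstant and of at most polynomial growth. Let $\psi$ be its right derivative, and put $\gamma=\psi(0)/\psi(\infty)\in[0,1]$, with $\gamma=0$ if $\psi(\infty)=\infty$. Thus $\gamma=0$ for the $L_2$ and Huber losses, whereas $\gamma=1$ only when $\ell(x)-\ell(0)$ is proportional to $|x|$.

**Theorem 3.4.** *(Uniqueness of the Median)*

*(i) With $q=\gamma/(1+\gamma)$, we have $\mathcal W(\mathcal A_\ell,\mathcal A_\ell)\ge\int_0^1G_{(q,1-q)}^2$, which exceeds $\mathcal W_{1,1}$ unless $\gamma=1$. If $\gamma=0$, then $\mathcal S(\mathcal A_\ell,\mathcal A_\ell)$ is the set of all copulas, and $\mathcal W(\mathcal A_\ell,\mathcal A_\ell)=1$.*

*(ii) If $T$ is a function of finitely many moments, then $\mathcal S(\mathcal A,\mathcal A)$ is the set of all copulas.*

*(iii) Let $k=1$ and $h(x,\theta)=x-\theta$. Suppose that $\mathcal P$ is closed, and $T$ is equivariant, under increasing affine maps. Then $\mathcal W(\mathcal A,\mathcal A)=\mathcal W_{1,1}$ if and only if $T$ is the median.*

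*Remark 3.* Part (iii) resembles the minimax bias property of the median (Huber (1964)), although the criterion and the proof are different. By part (i), smoothing the $L_1$ loss on an arbitrarily short interval around zero raises the worst case from $0.114$ to $1$.

### 3.4 Consequences for Screening

Consider an i.i.d. sample of size $n$ from $(Y,X_1,\dots,X_{p_n},Z)$, with the two adjustments fixed. Let $\varepsilon_{ij}$ and $\widehat\varepsilon_{ij}$ be the true and fitted residuals, where $j=0$ refers to $Y$. As in Xia (2021), $\widehat u_j^{RPC}$ is the value of $R$ at the empirical CDF of the pairs $(\widehat\varepsilon_{ij},\widehat\varepsilon_{i0})$. We need one further condition.

(C4) $\log p_n=o(n)$, and $\max_{0\le j\le p_n}n^{-1}\sum_{i=1}^n|F_{\varepsilon_j}(\widehat\varepsilon_{ij})-F_{\varepsilon_j}(\varepsilon_{ij})|\to0$ in probability.

The second part of (C4) is trivial when the curves are known. For $\mathcal Q_w$, it holds if the fitted curves are uniformly consistent, the residual densities are uniformly bounded, and consecutive quantile curves are uniformly separated.

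Let $D_r$ be the Gaussian copula with correlation $r$. We call $X_j$ *null* if it is conditionally independent of $Y$ given $Z$. For $0<r<1$, we call $X_j$ *$r$-strong* if its conditional copula with $Y$ given $Z=z$ is at least $D_r$ for all $z$, or at most $D_{-r}$ for all $z$.

**Theorem 3.5.** *(Screening Property) Suppose that (C4) holds.*

*(i) $\max_j|\widehat u_j^{RPC}-u_j^{RPC}|\to0$ in probability. Hence any fixed threshold above $\mathcal W(\mathcal A,\mathcal A')$ removes all null predictors with probability tending to one.*

*(ii) There is an absolute constant $c^*$ with the following property. If Beta levels of orders $k,k'\ge12$ are used and $r\ge c^*/K$, then with probability tending to one every $r$-strong predictor is ranked above every null predictor.*

*(iii) Let the adjustments be arbitrary, and let $0<r<\mathcal W(\mathcal A,\mathcal A')^{1/2}$. This range includes every positive $r\le0.73/K$. There is a model in which $X_1$ is $r$-strong and $(X_2,\dots,X_{p_n})$ is conditionally independent of $(X_1,Y)$ given $Z$, but $X_1$ is ranked last with probability tending to one.*

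*Remark 4.* Parts (ii) and (iii) place the resolution of RPC screening at the order $1/K$. With $k=k'$, the number of curves needed for strength $r$ is therefore of order $r^{-1/2}$. Under the $L_2$ or Huber loss, part (iii) applies to every $r<1$.

## 4 Examples

*Example 1.* Let $X=e^{cZ}\xi$ and $Y=e^{cZ}\xi'$, where $Z\sim U(0,1)$ and $\xi,\xi'\sim N(0,1)$ are independent, and $c>0$. The conditional means and medians are zero. The numerator of $\rho_F(x,x)$ is $\operatorname{var}\{\Phi(xe^{-cZ})\}$, which is positive for $x\ne0$. The proof of Theorem 3.4(iii) shows that $u^{RPC}\to3/2-2\log2$ as $c\to\infty$. Thus an ordinary scale model approaches the worst case for the $L_1$ loss.

*Example 2.* Given $Z\sim U(0,1)$, draw $X$ and $Y$ independently from

$$(1-\eta)N(Z,\eta^2)+\eta N\{-(1-\eta)Z/\eta,\,1\}.$$

The conditional means are zero, so the $L_2$ residuals are $X$ and $Y$ themselves. As $\eta\to0$, the pair converges in law to $(Z,Z)$, and $u^{RPC}\to1$.

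*Example 3.* Table 1 gives worst cases when the same adjustment is applied to both variables. The response can also be adjusted more finely at little cost, since there is only one. Using the median for each predictor and $k'$ Beta levels for the response takes $p_n+k'$ regressions. By (5) and (A.4) below, the worst spurious utility is then at most $\beta^3(1-\log2)/(k'+1)^2<2.7/(k'+1)^2$.

| Adjustment | Curves | Worst $u^{RPC}$ | Worst $\lvert\tau\rvert$ |
|---|---|---|---|
| Mean, or Huber location | 1 | 1 | 1 |
| Mean and standard deviation | 2 | 1 | 1 |
| Median | 1 | 0.114 | 1/4 |
| Tertiles | 2 | 0.027 | 1/9 |
| Levels 0.3 and 0.7 | 2 | 0.024 | 0.116 |
| Quartiles | 3 | 0.010 | 1/16 |

Table 1: Suprema under conditional independence. The decimals are rounded values of (5) and (A.5).

## 5 Extensions and Concluding Remarks

We have found the least worst-case spurious dependence that a given number of regression curves can guarantee, and shown that conditional quantiles achieve it. For any other continuous copula-based measure, Theorem 3.1 reduces the same question to an optimization over the sets $\mathcal K(w,w')$.

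Three points remain open. First, our bounds allow arbitrary conditional shapes, and smaller values may be possible when the conditional densities satisfy a fixed smoothness bound. Second, Theorem 3.4(i) gives only a lower bound when $0<\gamma<1$. Third, Theorem 3.5 keeps $k$ and $k'$ fixed. Letting them grow with $n$ would require balancing the bias found here against estimation error.

## Appendix: Proofs

Write $[m]=\{1,\dots,m\}$. We use two published results. Both appear in this setting in Section 4 of Bárány et al. (2018).

**Lemma A.1.** *(Gromov (2010)) For each $k\ge1$ there is $\delta_k>0$ with the following property. Let $V_0,\dots,V_k$ be disjoint sets of size $M$. Consider the simplicial complex whose $k$-faces consist of one vertex from each $V_a$. For every continuous map from this complex to $\mathbb R^k$, some point lies in the images of at least $\delta_kM^{k+1}$ closed $k$-faces.*

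**Lemma A.2.** *(Erdős (1964)) Fix $k$, $m$ and $\delta>0$. If $M$ is large enough, every subset of $[M]^{k+1}$ with at least $\delta M^{k+1}$ elements contains a product of $k+1$ sets of size $m$.*

We say that an adjustment *admits* a probability vector $w=(w_0,\dots,w_d)$ if, for all $m\ge1$ and $\eta>0$, there exist

- disjoint intervals $J_{0,1}<\dots<J_{0,m}<J_{1,1}<\dots<J_{d,m}$, and
- finite normal mixtures $P_{\mathbf i}$, indexed by $\mathbf i=(i_0,\dots,i_d)\in[m]^{d+1}$,

such that

$$T(P_{\mathbf i})\text{ does not depend on }\mathbf i,\qquad\text{and}\qquad\sum_{a=0}^d|P_{\mathbf i}(J_{a,i_a})-w_a|\le\eta\ \text{ for all }\mathbf i. \tag{A.1}$$

Such a system for $m$ restricts to one for any smaller $m$. The admitted vectors of a given length form a closed set.

**Lemma A.3.** *Every adjustment of order $k$ admits some $w\in\Delta_k$.*

**Proof of Lemma A.3.** If $k=0$, then $T$ is constant, and narrow normal laws satisfy (A.1). Let $k\ge1$ and fix $m$. Partition $\Delta_k$ into $n_m$ sets of $\ell_1$-diameter at most $1/m$.

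For a large $M$, take as vertices the pairs $(a,i)$ with $0\le a\le k$ and $i\in[M]$. Attach to $(a,i)$ the law $N_{a,i}=N(aM+i,m^{-2})$ and the open unit interval $J_{a,i}$ centred at $aM+i$. Identify the point with barycentric coordinates $\lambda$ in the face $\mathbf i$ with the mixture $\sum_a\lambda_aN_{a,i_a}$. By (C2), $T$ is then continuous on the complex of Lemma A.1.

Hence there are a point $\theta$ and at least $\delta_kM^{k+1}$ indices $\mathbf i$ for which some $\lambda(\mathbf i)\in\Delta_k$ satisfies

$$T(P_{\mathbf i})=\theta,\qquad P_{\mathbf i}=\sum_a\lambda_a(\mathbf i)N_{a,i_a}.$$

For at least $\delta_kM^{k+1}/n_m$ of these indices, $\lambda(\mathbf i)$ lies in one common set of the partition. Let $w^{(m)}$ be a point of that set. Since $n_m$ does not depend on $M$, Lemma A.2 shows that for large $M$ these indices contain a product of sets of size $m$. Relabel each factor increasingly as $[m]$.

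By Chebyshev's inequality, $N_{a,i}$ has mass at most $4/m^2$ outside $J_{a,i}$. Thus (A.1) holds for $w^{(m)}$ with $\eta=1/m+8/m^2$. Any limit point of the sequence $w^{(m)}$ is admitted. $\square$

**Lemma A.4.** *If $\mathcal A$ admits $w$ and $\mathcal A'$ admits $w'$, then every member of $\mathcal K(w,w')$ is a uniform limit of residual copulas of simple null models.*

**Proof of Lemma A.4.** Fix a law of $(S,S')$ in (3), and take systems (A.1) for both adjustments with $\eta=1/m$. Put $I_a=\lceil mS_a\rceil$, $I'_b=\lceil mS'_b\rceil$ and $Z=(\mathbf I,\mathbf I')$.

Given $(S,S')$, draw a pair $(X,A)$ with $X\sim P_{\mathbf I}$ and $A\sim w$, coupled so that $X\in J_{A,I_A}$ with probability at least $1-1/m$. This is possible because $\sum_a\min\{w_a,P_{\mathbf I}(J_{a,I_a})\}\ge1-1/m$. Draw $(Y,A')$ in the same way, conditionally independently of $(X,A)$.

The labels have the joint law required in (3), and $(X,Y,Z)$ is a null model with constant regression curves. It becomes simple when the finitely valued $Z$ is written as a step function of a uniform exposure. By (C3), the residual copula is the copula of $(X,Y)$.

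The pair $(A,I_A)$ takes each value $(a,i)$ with probability $w_a/m$. Therefore, for $x\in J_{a,i}$,

$$q_a+w_a\frac{i-1}m-\frac1m\le F_X(x)\le q_a+w_a\frac im+\frac1m.$$

Hence $|F_X(X)-U|\le2/m$ with probability at least $1-1/m$, and the same holds for $F_Y(Y)-V$. The residual copulas converge weakly, and thus uniformly, to the CDF of $(U,V)$. $\square$

**Proof of Theorem 3.1.** We first record an identity. Let $C\in\mathcal K(w,w')$, and let $C_{ab}$ be the copula of $(S_a,S'_b)$. For $u=q_a+w_as$ and $v=q'_b+w'_bt$, we have $P(U\le u\mid S,S')=q_a+w_aI(S_a\le s)$, and similarly for $V$. Since $U$ and $V$ are conditionally independent given $(S,S')$,

$$C(u,v)-uv=w_aw'_b\{C_{ab}(s,t)-st\}. \tag{A.2}$$

For (i), we may delete zero weights, as this changes neither side. Consider a null model adjusted by $\mathcal Q_w$ and $\mathcal Q_{w'}$. Let $U$ and $V$ be the residuals transformed by their marginal CDFs. By construction,

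$$P(U\le q_a\mid Z)=q_a\quad\text{for all }a. \tag{A.3}$$

Given $Z$, draw $S_a$ from the conditional law of $(U-q_a)/w_a$ given $Z$ and $q_a<U\le q_{a+1}$. Draw $S'_b$ similarly, with all draws conditionally independent. By (A.3), the conditioning event has probability $w_a$ whatever the value of $Z$, so $S_a$ is unconditionally uniform. Given $Z$, formula (3) reproduces the product law of $(U,V)$. Hence $\mathcal S(\mathcal Q_w,\mathcal Q_{w'})\subset\mathcal K(w,w')$.

By Lemma A.3, $\mathcal Q_w$ admits some $\tilde w\in\Delta_k$. Lemma A.4 and the inclusion just proved give $\mathcal K(\tilde w,\tilde w)\subset\mathcal K(w,w)$. Take the member of $\mathcal K(\tilde w,\tilde w)$ in which all $S_a$ and $S'_b$ coincide. By (A.2), it has $C(u,u)>u^2$ at every $u\in(0,1)$ that is not a level of $\tilde w$. But every member of $\mathcal K(w,w)$ has $C(u,u)=u^2$ at the $k$ levels of $w$. Thus $\tilde w=w$. Likewise $\mathcal Q_{w'}$ admits $w'$, and Lemma A.4 gives the reverse inclusion.

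For (ii), let $w(\mathcal A)$ be the vector from Lemma A.3, and apply Lemma A.4 and part (i). $\square$

**Lemma A.5.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If $F$ has continuous margins and $H$ is any bivariate CDF with $\|F-H\|_\infty\le\delta$, then $|R(F)-R(H)|\le\epsilon$.*

**Proof of Lemma A.5.** Take a rational $\eta\in(0,1/2)$, an integer $M$ with $M\eta$ an integer, and $\delta\le\eta/2$. Cut each axis at marginal quantiles of $F$ of levels $\eta,\eta+1/M,\dots,1-\eta$. This gives at most $M^2$ bounded half-open cells. Their complement has $F$-mass at most $4\eta$ and $H$-mass at most $4\eta+4\delta$. The two masses of each cell differ by at most $4\delta$.

The function $(c-uv)^2/\{\nu(u)\nu(v)\}$ is Lipschitz on $[0,1]\times[\eta/2,1-\eta/2]^2$. Hence, on each cell, $\rho_F^2$ and $\rho_H^2$ lie within $c_\eta(1/M+\delta)$ of a common constant in $[0,1]$, where $c_\eta$ depends only on $\eta$. It follows that

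$$|R(F)-R(H)|\le8\eta+4\delta+2c_\eta(1/M+\delta)+4M^2\delta.$$

Choose $\eta$, then $M$, and then $\delta$. $\square$

The next lemma is the key to the exact formula (5). Let $L(s)=\log\{s/(1-s)\}$.

**Lemma A.6.** *Let $f,g:(0,1)\to(0,1]$. Suppose that each of them, written $\phi$, satisfies*

*(a) $\phi(s)\ge\phi(1-s)$ for $s\le1/2$, and*

*(b) $|\log\phi(s)-\log\phi(t)|\le|L(s)-L(t)|$ for all $s,t$.*

*Then every copula $D$ satisfies*

$$\int\rho_D^2(s,t)f(s)g(t)\,dD(s,t)\le\int_0^1f(s)g(s)\,ds,$$

*with equality for $D(s,t)=\min(s,t)$.*

**Proof of Lemma A.6.** The Fréchet bounds $\max(s+t-1,0)\le D(s,t)\le\min(s,t)$ give

$$\rho_D^2(s,t)\le\kappa(s,t):=\max\big\{e^{-|L(s)-L(t)|},\,e^{-|L(s)-L(1-t)|}\big\}.$$

Put $f^+(s)=\max\{f(s),f(1-s)\}$ and $g^-(s)=\min\{g(s),g(1-s)\}$. Both functions satisfy (b) and are symmetric about $1/2$. Hence

$$\kappa(s,t)f^+(s)\le f^+(t),\qquad\kappa(s,t)g^-(t)\le g^-(s).$$

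By (a), the nonnegative function $g-g^-$ vanishes on $[1/2,1)$, while $f^+=f$ on $(0,1/2]$. Splitting $g=g^-+(g-g^-)$, we obtain

$$\kappa(s,t)f(s)g(t)\le f(s)g^-(s)+f(t)\{g(t)-g^-(t)\}.$$

Since $D$ has uniform margins, the right side integrates to $\int_0^1fg$. For $D=\min(s,t)$, we have $\rho_D=1$ on the diagonal, which gives equality. $\square$

**Proof of Theorem 3.2.** (i) For $w_a>0$, define

$$g_a(s)=\frac{w_a^2s(1-s)}{\nu(d_a+w_as)}=\frac{w_as}{d_a+w_as}\cdot\frac{w_a(1-s)}{1-d_a-w_as},$$

so that $G_w=\sum_aw_ag_a$. Both factors on the right lie in $(0,1]$. Condition (a) of Lemma A.6 holds because $2d_a+w_a\le1$ and

$$\nu\{d_a+w_a(1-s)\}-\nu(d_a+w_as)=w_a(1-2s)(1-2d_a-w_a).$$

Condition (b) holds because

$$\frac{d\log g_a}{dL}=(1-s)\Big\{1-\frac{w_as}{d_a+w_as}\Big\}-s\Big\{1-\frac{w_a(1-s)}{1-d_a-w_as}\Big\}\in[-1,1].$$

Let $\tilde S_a=S_a$ if $q_a\le1-q_{a+1}$, and $\tilde S_a=1-S_a$ otherwise. Then $\nu(q_a+w_aS_a)=\nu(d_a+w_a\tilde S_a)$. Define $\tilde S'_b$ and $\bar g_b$ from $w'$ in the same way, and let $\tilde C_{ab}$ be the copula of $(\tilde S_a,\tilde S'_b)$. A reflection changes only the sign of a correlation of indicators. Hence (A.2) gives

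$$R(C)=\sum_{a,b}w_aw'_b\int\rho^2_{\tilde C_{ab}}(s,t)\,g_a(s)\,\bar g_b(t)\,d\tilde C_{ab}(s,t).$$

By Lemma A.6 this is at most $\int G_wG_{w'}$, with equality when all $\tilde S_a$ and $\tilde S'_b$ coincide. Together with Theorem 3.1(i), this proves (5).

Since $0\le w_ag_a\le w_a$, the right side of (5) is continuous on $\Delta_k\times\Delta_{k'}$ and attains its minimum. By Theorem 3.1(ii), that minimum is $\mathcal W_{k,k'}$.

(ii) We have

$$G_{(q,1-q)}(s)=(1-s)\Big\{\frac{q^2}{1-qs}+\frac{(1-q)^2}{1-(1-q)s}\Big\}.$$

For each $s$, this is strictly convex in $q$ and symmetric about $q=1/2$. Its unique minimum is therefore $(1-s)/(2-s)$, at $q=1/2$. Finally, $\int_0^1\{(1-s)/(2-s)\}^2ds=3/2-2\log2$.

(iii) Since $\nu\le1/4$,

$$G_w(s)\ge4s(1-s)\sum_aw_a^3\ge\frac{4s(1-s)}{(k+1)^2}.$$

As $\int_0^1s^2(1-s)^2ds=1/30$, the lower bound $8/(15K^2)$ follows.

Next, fix $s$ and take any sequence $w\in\Delta_k$ with $k\to\infty$. We claim that $\liminf(k+1)^2G_w(s)\ge\beta^3s(1-s)$. It suffices to consider subsequences along which $(k+1)^2G_w(s)$ is bounded, and along these $\max_aw_a\to0$. By Jensen's inequality,

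$$(k+1)^2G_w(s)\ge s(1-s)\Big\{\sum_{a:\,w_a>0}w_a\,\nu(d_a+w_as)^{-1/3}\Big\}^3.$$

The number $\nu(d_a+w_as)$ is a value of $\nu$ on $[q_a,q_{a+1}]$. The sum is thus a Riemann sum for $\beta$, and its lower limit is at least $\beta$ by Fatou's lemma. This proves the claim. A second use of Fatou's lemma gives $\liminf K^2\mathcal W_{k,k'}\ge\beta^6/30$.

For the Beta levels, the mean value theorem gives points $\zeta_a\in[q_a,q_{a+1}]$ with $w_a^3=\beta^3\nu(\zeta_a)/(k+1)^3$. Therefore

$$(k+1)^2G_w(s)=\frac{\beta^3}{k+1}\sum_{a=0}^k\frac{s(1-s)\nu(\zeta_a)}{\nu(d_a+w_as)}.$$

Because $\nu$ is nonnegative and concave, $\nu(d_a+w_as)\ge\min(s,1-s)\nu(\zeta_a)$. Each summand is thus at most one, and

$$G_w\le\frac{\beta^3}{(k+1)^2},\qquad\max_aw_a\le\frac{4^{-1/3}\beta}{k+1}\le\frac{1.3}{k+1}. \tag{A.4}$$

For any $\eta>0$, the summands with $\eta\le a/(k+1)\le1-\eta$ converge uniformly to $s(1-s)$. Hence $(k+1)^2G_w(s)\to\beta^3s(1-s)$. The upper bound follows from (A.4), and the limit follows by bounded convergence. $\square$

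**Proof of Theorem 3.3.** For $C\in\mathcal K(w,w')$, we claim that $\tau(C)=\sum_{a,b}w_a^2(w'_b)^2\,\tau(C_{ab})$.

For Spearman's coefficient, $12\iint\{C(u,v)-uv\}\,du\,dv$, this follows by integrating (A.2). For Kendall's coefficient, let bars denote an independent copy of (3). Given $(S,S',\bar S,\bar S')$, the signs of $U-\bar U$ and $V-\bar V$ are independent. The conditional mean of the first is $\sum_aw_a^2\operatorname{sgn}(S_a-\bar S_a)$, since the terms with unequal labels cancel. The second is analogous. Multiplying and taking expectations proves the claim.

Taking all $S_a$ and $S'_b$ equal, we conclude that

$$\max_{C\in\mathcal K(w,w')}|\tau(C)|=\sum_aw_a^2\,\sum_b(w'_b)^2. \tag{A.5}$$

This is at least $1/K$, with equality for equal weights. Theorem 3.1 completes the proof. $\square$

**Proof of Theorem 3.4.** (i) Let $\psi_\sigma(x)=E\psi(x+\sigma\xi)$ with $\xi\sim N(0,1)$. This function is continuous, odd and strictly increasing. The value of $T$ at $\sum_i\lambda_iN(x_i,\sigma_i^2)$ is the unique root $t$ of $\sum_i\lambda_i\psi_{\sigma_i}(x_i-t)=0$. In particular, (C2) holds.

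Take continuity points $c_0,c_1>0$ of $\psi$ with $\psi(c_0)>0$. Fix $m$. For small $\delta>0$, put $x_{0,i}=-c_0+i\delta$, $x_{1,i}=c_1+i\delta$ and $\sigma=\delta^2$. Let $J_{a,i}$ be the open interval of length $\delta$ centred at $x_{a,i}$. Define

$$P_{(i,j)}=\lambda_{ij}N(x_{0,i},\sigma^2)+(1-\lambda_{ij})N(x_{1,j},\sigma^2),\qquad\lambda_{ij}=\frac{\psi_\sigma(x_{1,j})}{\psi_\sigma(x_{1,j})-\psi_\sigma(x_{0,i})}.$$

Then $T(P_{(i,j)})=0$ for all $i,j\in[m]$. As $\delta\to0$, each $\lambda_{ij}$ tends to $\lambda=\psi(c_1)/\{\psi(c_1)+\psi(c_0)\}$. Hence $\mathcal A_\ell$ admits $(\lambda,1-\lambda)$. Letting $c_1\downarrow0$ and $c_0\to\infty$ shows that it admits $w=(q,1-q)$.

Lemma A.4 gives $\mathcal K(w,w)\subset\mathcal S(\mathcal A_\ell,\mathcal A_\ell)$. The lower bound follows from (5), and the strict comparison with $\mathcal W_{1,1}$ follows from the proof of Theorem 3.2(ii). If $q=0$, then $\mathcal K(w,w)$ is the set of all copulas.

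(ii) Let $\mu(P)$ be the vector of the first $d$ moments of $P$, where $T$ is a function of $\mu$. The $i$th moment of $N(j,1)$ is a monic polynomial of degree $i$ in $j$. Hence the vectors $\mu\{N(j,1)\}$, $0\le j\le d$, are affinely independent, and their barycentre $\bar\mu$ is interior to their convex hull.

Fix $m$ and $\eta\in(0,1)$, and let $N_i=N(i\delta,\delta^4)$ for $i\in[m]$. As $\delta\to0$, we have $\mu(N_i)\to0$. So for small $\delta$ there are mixtures $H_i$ of the laws $N(j,1)$ with $\mu(H_i)=\bar\mu-(1-\eta)\mu(N_i)/\eta$.

The laws $P_i=(1-\eta)N_i+\eta H_i$ all have the moment vector $\eta\bar\mu$. For small $\delta$, each $P_i$ puts mass at least $1-2\eta$ on the open interval of length $\delta$ centred at $i\delta$. Thus $\mathcal A$ admits $w=(1)$, and Lemma A.4 applies.

(iii) The median attains $\mathcal W_{1,1}$ by Theorem 3.2(ii). Conversely, take $P\in\mathcal P$, shifted so that $T(P)=0$, and put $q=P\{(-\infty,0)\}$. Let $X=e^{cZ}\xi$ and $Y=e^{cZ}\xi'$, where $\xi,\xi'\sim P$ and $Z\sim U(0,1)$ are independent. By equivariance, the residuals are $X$ and $Y$.

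Apply the increasing map $x\mapsto\operatorname{sgn}(x)|x|^{1/c}$ to both. As $c\to\infty$, the transformed pair converges almost surely to $(\operatorname{sgn}(\xi)e^Z,\operatorname{sgn}(\xi')e^Z)$. This limit has continuous margins. Its copula is given by (3) with $w=w'=(q,1-q)$, $S_0=S'_0=1-Z$ and $S_1=S'_1=Z$. That is the maximizing copula in the proof of (5). Hence $u^{RPC}\to\int G^2_{(q,1-q)}$, which exceeds $\mathcal W_{1,1}$ unless $q=1/2$. $\square$

**Proof of Theorem 3.5.** (i) Put $U_{ij}=F_{\varepsilon_j}(\varepsilon_{ij})$ and $\widehat U_{ij}=F_{\varepsilon_j}(\widehat\varepsilon_{ij})$. Let $C_j$ and $C_{nj}$ be the true and empirical CDFs of $(U_{ij},U_{i0})$. Apply Hoeffding's inequality on a fixed finite grid, and use monotonicity and the Lipschitz property of copulas between grid points. Since $\log p_n=o(n)$, this gives $\max_j\|C_{nj}-C_j\|_\infty\to0$ in probability.

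Fix $\delta>0$. Let $\pi_j$ be the fraction of indices $i$ with $|\widehat U_{ij}-U_{ij}|\ge\delta$. By (C4), $\max_j\pi_j\to0$ in probability. For every other index $i$,

$$U_{ij}\le F_{\varepsilon_j}(x)-\delta\ \Longrightarrow\ \widehat\varepsilon_{ij}\le x\ \Longrightarrow\ U_{ij}\le F_{\varepsilon_j}(x)+\delta.$$

Hence the empirical CDF of the fitted pairs is uniformly within $\|C_{nj}-C_j\|_\infty+\pi_j+\pi_0+2\delta$ of the CDF of $(\varepsilon_j,\varepsilon_0)$. Since $\delta$ is arbitrary, Lemma A.5 gives the result.

(ii) By Plackett's (1954) identity, $\partial D_r(s,t)/\partial r$ is the standard bivariate normal density with correlation $r$, evaluated at $(\Phi^{-1}(s),\Phi^{-1}(t))$. This density is positive, and it is bounded away from zero for $0\le r\le1/2$ and $s,t\in[0.1,0.9]$. So there is an absolute constant $c_*>0$ with $D_r(s,t)-st\ge c_*r$ on that square for all $0<r<1$.

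Consider an $r$-strong predictor whose conditional copula $C_Z$ is at least $D_r$. The other case is symmetric. Let $U,V$ be the residuals transformed by their marginal CDFs, and let $C$ be their copula. For $u,v\in[0.2,0.8]$, put $\alpha=P(U\le u\mid Z)$ and $\alpha'=P(V\le v\mid Z)$.

By (A.3), $\alpha$ stays in a block $[q_a,q_{a+1}]$ containing $u$, and similarly for $\alpha'$. By (A.4) and $k,k'\ge12$, both lie in $[0.1,0.9]$, and $|\operatorname{cov}(\alpha,\alpha')|\le1.3^2/(4K)\le1/(2K)$. Therefore

$$C(u,v)-uv=\operatorname{cov}(\alpha,\alpha')+E\{C_Z(\alpha,\alpha')-\alpha\alpha'\}\ge c_*r-\frac1{2K}.$$

Every copula gives mass at least $1/5$ to $[0.2,0.8]^2$, and $\nu\le1/4$. Hence, if $r\ge c^*/K$ for a large enough absolute constant $c^*$,

$$R(C)\ge\frac{16}5\Big(c_*r-\frac1{2K}\Big)^2\ge\frac{2\beta^6}{K^2}.$$

By Theorem 3.2(iii), every null predictor has utility at most $\beta^6/K^2$. Part (i) now gives the ranking.

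(iii) Choose a null model $(X,Y,Z)$ with utility $u_0>r^2$. Let $\zeta=\Phi^{-1}\{F_{Y|Z}(Y|Z)\}$, which is standard normal and independent of $Z$. Put $X_1=r\zeta+\sqrt{1-r^2}\,\xi$ with an independent $\xi\sim N(0,1)$. Given $Z$, draw $X_2,\dots,X_{p_n}$ from $P_{X|Z}$, independently of each other and of $(X_1,Y)$. Then $X_1$ is $r$-strong, and $u_j^{RPC}=u_0$ for $j\ge2$.

Since $X_1$ is independent of $Z$, its residual is a function of $X_1$ alone. For every bounded $\phi$, we have $E\{\phi(X_1)\mid Y,Z\}=E\{\phi(X_1)\mid\zeta\}$. The variance of this conditional mean is at most $r^2\operatorname{var}\phi(X_1)$, because the maximal correlation of a normal pair equals its absolute correlation (Gebelein (1941)). Thus every correlation of indicators of the two residuals is at most $r$ in absolute value, and $u_1^{RPC}\le r^2<u_0$. Part (i) completes the proof. The range $r\le0.73/K$ is covered by Theorem 3.2(iii), since $0.73^2<8/15$. $\square$
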